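# Consensus Tree Estimation with False Discovery Control at the Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consensus tree summarizes a sample of leaf-labeled trees, and its value depends on how many of its leaves and edges can be trusted. Valdez Cabrera, Willis and Taeb defined false discoveries for trees through a partial order, and controlled the false discovery rate (FDR) on a subposet selected with part of the sample. We control the same FDR over the entire poset, without sample splitting, using null bounds for four-leaf trees only. For fully resolved trees on $m$ leaves, the multiplicity factor in our threshold is $O(\log m)$. If the population tree has maximum degree $d$ and its quartets are supported with a fixed margin, a polynomial-time version of the procedure recovers nearly all of its features from $O(\log d+\log\log m)$ trees. We prove that this order is optimal. By contrast, the earlier algorithm needs order $\log m$ trees for every choice of subposet, as does any method that controls the family-wise error rate.

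**Keywords:** minimax rates, multiple testing, partially ordered sets, phylogenetic trees, quartets

## 1 Introduction

Trees estimated from different genes, or from different portions of a dataset, rarely agree. They may conflict on branching order, leave some nodes unresolved, and omit some leaves. A summary of such a collection should report as much structure as possible while limiting the share of it that is spurious.

Valdez Cabrera, Willis and Taeb (2025), henceforth VWT, made this goal precise. They order the trees on subsets of $m$ labels by leaf deletion and edge contraction, and use the order to define the family-wise error rate (FWER), the FDR and the true discovery rate (TDR). Their algorithm selects a subposet using one part $\mathcal D_1$ of the sample. It then climbs through covering pairs of that subposet whose scores, computed on the remaining $n_2$ trees $\mathcal D_2$, reach a threshold. Their main result (Theorem 8) gives control at level $q$ with the threshold

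$$\gamma=\eta+\sqrt{\frac{\max\{\log(\nu\omega/q),0\}}{2n_2}}. \tag{1}$$

Here $\eta$ bounds the support for a null pair, and $\nu$ is the size of the largest antichain of covering pairs that contains the tested pair. The factor $\omega$ is $1$ for FWER control and lies in $[1/(2m-7),1]$ for FDR control. On the full poset, $\log\nu$ reaches order $m\log m$, so the subposet is essential. VWT name sample splitting and their union bound as sources of conservatism for future work to address.

In this paper we remove the subposet and the sample split, and we determine how many trees false discovery control requires. We certify a tree by a weighted count of its poorly supported quartets. The guarantee holds simultaneously for all certified trees (Theorem 4), so candidates may be built from the same data by any method.

The table gives the sample sizes needed for a TDR close to one, when the population tree has maximum degree $d$ and its quartets have a fixed margin of support (Theorems 5 and 6).

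| Method | Number of trees |
|---|---|
| VWT, with any subposet | $\Omega(\log m)$ |
| Any method with FWER control | $\Omega(\log m)$ |
| Our FWER procedure | $O(\log m)$ |
| Any estimator | $\Omega(\log d+\log\log m)$ |
| Our FDR procedure | $O(\log d+\log\log m)$ |

For binary population trees, our FDR procedure thus reduces the sample size from order $\log m$ to order $\log\log m$.

### 1.1 Related work

**Tree estimation from quartets.** Berry and Gascuel (2000) studied trees all of whose quartets are supported. Quartet tests with family-wise corrections are available in the software of Rhodes et al. (2021). Shekhar et al. (2018) showed that order $\log m$ gene trees suffice for exact recovery under the multispecies coalescent. Our FWER procedure combines these familiar ideas; the main contributions here are the FDR results and the lower bounds.

Leaf insertion by noisy queries appears in Brown and Truszkowski (2010) and Emamjomeh-Zadeh and Kempe (2018). In our setting the query errors may be arbitrarily dependent. Arvanitakis et al. (2026) and Lin (2026) study learning and testing in unweighted quartet distance, which does not control false discoveries. For example, reversing consecutive blocks of $\sqrt m$ leaves in a caterpillar changes a vanishing fraction of its quartets, yet gives a false discovery proportion near $1/2$.

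**Multiple testing and model selection.** False discoveries on posets were introduced by Taeb et al. (2024), and the analysis of VWT extends the fixed-sequence argument of Lynch et al. (2017). Controlling the expected maximum of the false discovery proportion over a family of outputs is the type of guarantee studied by Xu et al. (2025).

**Local tests of global structure.** For permutations, deletion distance can be detected through inversions at all scales (Ergün et al., 2000). Charikar and Krauthgamer (2006) relate it to inverse-distance weights by a quicksort argument, which we adapt to trees in Proposition 2. Measuring the distance between two points by the smallest group containing both is an idea of Kleinberg (2001). We also use backwards analysis (Seidel, 1993).

## 2 Background

### 2.1 Tree preliminaries

Fix a label set $\mathcal X$ of size $m\ge4$, and put $\ell=\lceil\log_2(m+1)\rceil$ and $R=2m-7$.

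*Tree.* Trees are unrooted, have leaves labeled by distinct elements of $\mathcal X$, and have no nodes of degree two. We write $\mathcal L(T)$ for the leaf set, $\mathcal S(T)$ for the splits induced by internal edges, $d(T)$ for the maximum degree, and $T|_S$ for the restriction to a leaf subset $S$. A *star* has no internal edge.

*Projection and median.* Let $[s,t]$ be the path between leaves $s$ and $t$. The projection of a leaf $x$ on this path is the node of the path nearest to $x$. It is also called the median of $\{s,t,x\}$.

*Quartet.* A quartet $a_1a_2|b_1b_2$ is a four-leaf tree with one split. A tree *displays* it if $[a_1,a_2]$ and $[b_1,b_2]$ are disjoint. The path joining these two paths is then its *central path*. A tree displays $sa|bt$ exactly when $a$ projects strictly before $b$ on $[s,t]$. It displays $ab|st$ exactly when $a$ and $b$ lie in the same component after $[s,t]$ is removed.

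*Branch, bundle and region.* A branch at an internal node $y$ is the leaf set of a component of $T-y$. A bundle is a union of branches at one node, so the complement of a bundle is a bundle. A region is an intersection of two bundles. Bundles, single leaves and $\mathcal L(T)$ are all regions.

### 2.2 Poset preliminaries

The following definitions are those of VWT.

*Partial order.* Identify all stars with a least element $T_0$, with $\mathcal L(T_0)=\emptyset$ by convention. For other trees, $T\preceq T'$ means that $\mathcal L(T)\subseteq\mathcal L(T')$ and $\mathcal S(T)\subseteq\mathcal S(T'|_{\mathcal L(T)})$. Call this poset $\mathcal T$. Its *maximal* trees are the binary trees on $\mathcal X$.

*Rank and similarity.* Set $\mathrm{rank}(T)=|\mathcal S(T)|+|\mathcal L(T)|-4$ and $\mathrm{rank}(T_0)=0$. Maximal trees have rank $R$. The similarity $\rho(T,T')$ is the largest rank of a common lower bound of $T$ and $T'$.

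*Discoveries.* For a population tree $T^\star\in\mathcal T$, and with $0/0=0$, let

$$\mathrm{FD}(T,T^\star)=\mathrm{rank}(T)-\rho(T,T^\star),\qquad \mathrm{FDP}(T,T^\star)=\frac{\mathrm{FD}(T,T^\star)}{\mathrm{rank}(T)}.$$

An estimator $\widehat T$ has $\mathrm{FWER}=\mathbb P(\mathrm{FD}>0)$, $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$ and $\mathrm{TDR}=\mathbb E[\rho(\widehat T,T^\star)]/\mathrm{rank}(T^\star)$.

*Score.* The score of a covering pair $(T_a,T_b)$ is the fraction of sample trees $T$ with $\rho(T_a,T)<\rho(T_b,T)$.

We use two standard facts.

**(F1)** $T\preceq T'$ if and only if $T'$ displays every quartet of $T$. It suffices to check the quartets containing one fixed leaf $s$ of $T$. Indeed, take a split $A|A'$ of $T$ with $s\in A$, and fix $t\in A'$. The quartets $sa|bt$ with $a\in A$ and $b\in A'$ force $T'$ to contain $A\cup A'$ and to project $A$ strictly before $A'$.

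**(F2)** Deleting a leaf removes at most one split. Hence, if $T|_S$ is not a star, then $\mathrm{rank}(T|_S)\ge\mathrm{rank}(T)-2|\mathcal L(T)\setminus S|$. If $T|_S$ is a star, then $|S|\le d(T)$.

## 3 Weighting the quartets of a tree

A tree can display order $m^4$ quartets, but it has fewer than $2m$ features. We introduce weights that favor quartets whose leaves are close together, and whose total is nearly linear in $m$.

**Definition 1.** Let $Y$ be a set of four leaves of $T\ne T_0$.

(i) Let $\sigma_T(x,y)$ be the smallest size of a region containing $x$ and $y$. Define

$$w_T(Y)=\max_{\text{distinct }x,y,z\in Y}\ \frac1{m\,\sigma_T(x,y)\,\sigma_T(x,z)}.$$

(ii) Suppose $T$ is maximal, and let $(r,a,u,x)$ be an ordering of $Y$. Root $T$ at $r$, and call the set of leaves below a node a *clade*. Let $h_T$ be the size of the smallest clade containing $a,u,x$. Let $g_T$ be the number of leaves whose projections on $[r,a]$ lie between those of $u$ and $x$, inclusive. Define

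$$v_T(Y)=\sum_{\text{orderings of }Y}\frac1{m\,g_T\,h_T}.$$

The weight of a quartet is the weight of its leaf set. Both weights are computable in polynomial time. To find $\sigma_T(x,y)$, intersect the smallest bundles containing $\{x,y\}$ at each pair of nodes.

**Lemma 1.** *Let $d(T)\le d$.*

*(i) Every family of regions has a subfamily with the same union in which no leaf is covered more than $(d-1)^2$ times.*

*(ii) For each leaf $u$, $\sum_{Y\ni u}w_T(Y)\le2(d-1)^4\ell^2$. Consequently, $\sum_Yw_T(Y)\le\frac12(d-1)^4m\ell^2$.*

*(iii) If $T$ is maximal, then $\sum_Yv_T(Y)\le5m\log m$.*

The proof is in Appendix A.

## 4 False discovery control over the full poset

### 4.1 Preliminaries

Call a quartet *null* if $T^\star$ does not display it. Let $\eta(Q)$ be the probability that a sample tree displays $Q$.

**Assumption 1.** The $n$ sample trees are independent draws from a distribution $\mathcal F^\star$ on $\mathcal T$. Known numbers $\bar\eta(Q)$ satisfy $\eta(Q)\le\bar\eta(Q)$ for every null $Q$.

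Quartets are the elements of rank one, so this is the null bound in (1) for the pairs $(T_0,Q)$. It follows from Assumption 3 of VWT with $\bar\eta=1/2$. Under the multispecies coalescent it holds with $\bar\eta=1/3$ (Allman et al., 2011). We assume nothing about pairs of higher rank.

Let $\mathrm{score}(Q)$ be the fraction of all $n$ trees that display $Q$, and set

$$p(Q)=\exp\{-2n(\mathrm{score}(Q)-\bar\eta(Q))_+^2\}.$$

By Hoeffding's inequality,

$$\mathbb P(p(Q)\le\alpha)\le\alpha\quad\text{for every null }Q\text{ and }\alpha\in[0,1]. \tag{2}$$

### 4.2 Bounding FD

Fix a maximal tree $B\succeq T^\star$, to be used only in the analysis. A *false quartet* of $T$ is a null quartet that $T$ displays.

**Proposition 2.** *For every maximal tree $T$,*

$$\mathrm{FD}(T,T^\star)\le768\sum_{Q\text{ false}}\min\{v_T(Q),v_B(Q)\}.$$

**Proposition 3.** *For every $T\neq T_0$ with $d(T)=d$ and every $0<\delta\le d^{-2}$,*

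$$\mathrm{FD}(T,T^\star)\le8d^2\ell\delta m+1152\,\delta^{-5}\sum_{Q\text{ false}}\min\{w_T(Q),w_B(Q)\}.$$

The minimum in these bounds is what removes the need for sample splitting. A false quartet with a large p-value is charged its weight in $T$, which is observable. A false quartet with a small p-value is charged its weight in $B$, which does not depend on how $T$ was selected.

### 4.3 Choosing thresholds to control FWER or FDR

Put $\nu_0=46080\,(m/R)\log m$. For $T\ne T_0$, let $\kappa(T)$ be the smallest power of two that is at least

$$\frac{128\,d(T)^2\,\ell\,m}{q\,\mathrm{rank}(T)}.$$

**Definition 2** (Certified trees). Let $\mathcal W_q$ be the set of trees all of whose quartets satisfy $p(Q)\le q/\{3\binom m4\}$. Let $\mathcal C_q$ consist of $\mathcal W_{q/3}$, the maximal trees satisfying

$$\sum_{Q\preceq T:\ p(Q)>q/\nu_0}v_T(Q)\le\frac{qR}{3072}, \tag{3}$$

and the trees $T\ne T_0$ satisfying

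$$\sum_{Q\preceq T:\ p(Q)>\kappa(T)^{-7}}w_T(Q)\le m\,\kappa(T)^{-7}. \tag{4}$$

**Theorem 4.** *Suppose Assumption 1 holds. For every $T^\star\in\mathcal T$, $n\ge1$ and $q\in(0,1)$:*

*(i) $\mathbb P\big(\mathrm{FD}(T,T^\star)>0\text{ for some }T\in\mathcal W_q\big)\le q$.*

*(ii) $\mathbb E\big[\max_{T\in\mathcal C_q}\mathrm{FDP}(T,T^\star)\big]\le q$.*

*Hence any data-dependent choice from $\mathcal W_q$ controls the FWER at level $q$, and any data-dependent choice from $\mathcal C_q$ controls the FDR at level $q$.*

The proofs for this section are in Appendix B.

**Remark 1.** The proof uses the data only through (2). Any valid quartet p-values may be substituted, whatever their dependence.

### 4.4 Relation to the path-growing procedure

In (3), a quartet passes when

$$\mathrm{score}(Q)\ge\bar\eta(Q)+\sqrt{\frac{\log(\nu_0/q)}{2n}}.$$

This has the form of (1), with the whole sample in place of $n_2$ and with $\nu_0=O(\log m)$ in place of $\nu$. For comparison, the top-rank pairs of the full poset have $\nu\ge(2m-5)!!$. The factor $\nu_0$ is also below the Bonferroni factor $3\binom m4$ once $m\ge31$.

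Condition (4) extends the method to non-binary trees and incomplete leaf sets. Its multiplicity factor is polylogarithmic in $m$ when the degree is bounded and the rank is proportional to $m$.

Our procedure need not return a larger tree than that of VWT on every dataset, since higher-rank pairs can be better supported than quartets. When both sets of assumptions hold, one can run each procedure at level $q/2$ and keep the larger output. This retains control at level $q$.

## 5 Power and optimality

### 5.1 Finding a certified tree

We build candidates by inserting leaves in random order. At a level $\alpha$, the *answer* on a four-set is $Q$ if $Q$ is the only quartet on that set with $p(Q)\le\alpha$. Otherwise the answer is "unresolved".

Leaves wait in *cells*. Each cell has a *site*, which is an edge or internal node of the current tree, and two reference leaves $(s,t)$ whose path passes through the site. We start with the edge joining the first two leaves, and place all other leaves in its cell. A nonempty cell is processed using its first leaf $u$, called the *pivot*.

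- **Edge cell.** Subdivide the edge by a node $y$ and attach $u$ to $y$. Route each other leaf $x$ of the cell by the answer on $\{s,t,u,x\}$. The answers $sx|ut$ and $su|xt$ send it to the half-edges toward $s$ and $t$, respectively. The answer $ux|st$ sends it to the pendant edge of $u$, and "unresolved" sends it to $y$.
- **Node cell at $y$.** If the degree of $y$ has reached a given cap, discard the cell. Otherwise attach $u$ to $y$. Send each other leaf $x$ to the pendant edge of $u$ if the answer is $ux|st$, and to a new cell at $y$ if not.

The pendant edge of $u$ receives references $(s,u)$, and the other new cells keep $(s,t)$. Different cells act on different sites, so the order of processing does not matter.

> **Algorithm 1** (Tree selection over the full poset)
>
> 1. **Input:** the quartet p-values and a class $\mathcal A\in\{\mathcal W_q,\mathcal C_q\}$.
> 2. Draw a uniformly random order of $\mathcal X$.
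> 3. Build a candidate for each level $\alpha\in\{0\}\cup\{p(Q)\}_Q$ and each cap in $\{3,\dots,m\}$.
> 4. **Output:** a candidate of highest rank that belongs to $\mathcal A$, or $T_0$ if there is none.

The running time is polynomial in $m$ and $n$, and the algorithm never evaluates $\rho$.

### 5.2 Sufficient sample sizes

Say that a tree has *margin* $\Delta>0$ if each of its quartets satisfies $\eta(Q)\ge\bar\eta(Q)+\Delta$.

**Theorem 5.** *Suppose Assumption 1 holds.*

*(i) Let $T_0\neq T'\preceq T^\star$ have margin $\Delta$, and let $\widehat T$ be a tree of highest rank in $\mathcal C_q$. If $n\ge18\Delta^{-2}\log\kappa(T')$, then $\mathbb E[\rho(\widehat T,T^\star)]\ge(1-2q)\,\mathrm{rank}(T')$. If $T'$ is maximal, $n\ge2\Delta^{-2}\log(\nu_0/q^2)$ suffices.*

*Now let $T^\star$ have leaf set $\mathcal X$, maximum degree $d$ and margin $\Delta$.*

*(ii) If $n\ge78\Delta^{-2}\log\lceil2^{11}d^2\ell/q\rceil$, then Algorithm 1 with $\mathcal C_q$ has $\mathrm{TDR}\ge1-2q$.*

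*(iii) If $n\ge2\Delta^{-2}\log\{3\binom m4/q\}$, then Algorithm 1 with $\mathcal W_q$ returns $T^\star$ with probability at least $1-2q$.*

The proof is in Appendix C. The procedures do not need to know $\Delta$ or $d$, and their error control does not depend on a margin.

### 5.3 Necessary sample sizes

Fix constants $\bar\eta\in(0,1)$ and $\Delta\in(0,1-\bar\eta)$. Let $\mathcal G(m,d)$ be the set of pairs $(T^\star,\mathcal F^\star)$ satisfying Assumption 1 with this $\bar\eta$, in which $T^\star$ has leaf set $\mathcal X$, maximum degree at most $d$ and margin $\Delta$.

**Theorem 6.** *There is a constant $c=c(\bar\eta,\Delta)>0$ such that the following hold for all sufficiently large $m$.*

*(i) If $3\le d\le m$ and $n\le c(\log d+\log\log m)$, then every estimator has $\mathrm{TDR}\le23/24$ on some member of $\mathcal G(m,d)$.*

*(ii) If $n\le c\log m$, then every estimator with $\mathrm{FWER}\le1/2$ throughout $\mathcal G(m,3)$ has $\mathrm{TDR}\le23/24$ on some member of that class.*

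*(iii) For every $T^\star$ with leaf set $\mathcal X$, there is a pair $(T^\star,\mathcal F^\star)\in\mathcal G(m,d(T^\star))$ on which the algorithm of VWT has $\mathrm{TDR}=O(m^{-1/3})$ whenever $n\le c\log m$. This holds for every subposet built from $\mathcal D_1$ and all thresholds of the form (1) with positive values of $\eta$.*

The proof is in Appendix D. Together, Theorems 5 and 6 identify the sample size needed for $\mathrm{TDR}\ge1-2q$ at any fixed $q<1/48$. It has order $\log d+\log\log m$ under FDR control and order $\log m$ under FWER control.

## 6 Discussion

False discovery control for trees requires neither a restricted search space nor a held-out sample. For bounded degree, passing from FWER to FDR also reduces the necessary number of trees exponentially. Theorem 6(iii) shows that no redesign of the subposet can achieve this reduction with the thresholds (1).

We have not optimized constants or assessed the procedures empirically. The constants in (4) are particularly large: at $q=0.1$, its threshold improves on the Bonferroni threshold only beyond about $10^9$ leaves. At practical sizes, the relevant parts of $\mathcal C_q$ are condition (3) and $\mathcal W_{q/3}$. Our optimality statements concern $m$ and $d$, and we do not determine the optimal joint dependence on $\Delta$ and $q$.

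## References

Allman, E. S., Degnan, J. H. and Rhodes, J. A. (2011). Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent. *Journal of Mathematical Biology* 62.

Arvanitakis, D., Chatziafratis, V., Luo, Y. and Makarychev, K. (2026). Optimal phylogenetic reconstruction from sampled quartets. arXiv:2604.17461.

Berry, V. and Gascuel, O. (2000). Inferring evolutionary trees with strong combinatorial evidence. *Theoretical Computer Science* 240.

Brown, D. G. and Truszkowski, J. (2010). Fast error-tolerant quartet phylogeny algorithms. arXiv:1010.1866.

Charikar, M. and Krauthgamer, R. (2006). Embedding the Ulam metric into $\ell_1$. *Theory of Computing* 2.

Emamjomeh-Zadeh, E. and Kempe, D. (2018). Adaptive hierarchical clustering using ordinal queries. *Proceedings of SODA*.

Ergün, F., Kannan, S., Kumar, R., Rubinfeld, R. and Viswanathan, M. (2000). Spot-checkers. *Journal of Computer and System Sciences* 60.

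Kleinberg, J. (2001). Small-world phenomena and the dynamics of information. *Advances in Neural Information Processing Systems* 14.

Lin, C.-C. (2026). Strong testability of full quartet consistency with polynomial query bounds. arXiv:2608.00987.

Lynch, G., Guo, W., Sarkar, S. K. and Finner, H. (2017). The control of the false discovery rate in fixed sequence multiple testing. *Electronic Journal of Statistics* 11.

Rhodes, J. A., Baños, H., Mitchell, J. D. and Allman, E. S. (2021). MSCquartets 1.0. *Bioinformatics* 37.

Seidel, R. (1993). Backwards analysis of randomized geometric algorithms. In *New Trends in Discrete and Computational Geometry*. Springer.

Shekhar, S., Roch, S. and Mirarab, S. (2018). Species tree estimation using ASTRAL: how many genes are enough? *IEEE/ACM Transactions on Computational Biology and Bioinformatics* 15.

Taeb, A., Bühlmann, P. and Chandrasekaran, V. (2024). Model selection over partially ordered sets. *Proceedings of the National Academy of Sciences* 121.

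Valdez Cabrera, M. A., Willis, A. D. and Taeb, A. (2025). Consensus tree estimation with false discovery control via partially ordered sets. arXiv:2511.23433.

Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517.

# Appendix

## A Proof of Lemma 1

(i) Take an inclusion-minimal subfamily with the same union. Suppose a leaf $x$ lies in its members $G_1,\dots,G_k$, where $k\ge2$. By minimality, each $G_i$ contains a leaf $z_i$ that lies in no other member.

Root $T$ at $x$. The leaves $z_j$ with $j\ne i$ lie in the complement of $G_i$, which is a union of two bundles avoiding both $x$ and $z_i$. The paths from $x$ to the leaves of one such bundle all leave $[x,z_i]$ at the same node. So, in the subtree spanned by $x,z_1,\dots,z_k$, each path from the root has at most two branching nodes. Each node has at most $d-1$ children, which gives $k\le(d-1)^2$.

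(ii) By (i), the regions of size at most $s$ that contain $x$ cover at most $(d-1)^2s$ leaves, including $x$. The $j$th smallest value of $\sigma_T(x,y)$ over $y\ne x$ is therefore at least $(j+1)/(d-1)^2$. Hence

$$\sum_{y\ne x}\frac1{\sigma_T(x,y)}\le\Lambda:=(d-1)^2\log m\le(d-1)^2\ell. \tag{5}$$

Bound the maximum in $w_T(Y)$ by the sum over $x$ and unordered pairs $\{y,z\}$. The leaf $u$ may be $x$, a member of $\{y,z\}$, or the fourth leaf. By (5) and the symmetry of $\sigma_T$, these cases contribute at most $\Lambda^2/2$, $\Lambda^2$ and $\Lambda^2/2$. Summing over $u$ counts each $Y$ four times, which gives the second bound.

(iii) Fix $r$. If $u$ and $x$ have different projections on $[r,a]$, then $h_T$ is the size of the smallest clade containing $u$ and $x$, and $a$ belongs to this clade. Also $g_T\ge\sigma_T(u,x)$. Summing first over $a$ and then using (5), these orderings contribute at most $4m\log m$ to $\sum1/(g_Th_T)$.

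If the projections coincide, then for given $a$ and $x$ there are $g_T-1$ choices of $u$, and $h_T$ is the size of the smallest clade containing $a$ and $x$. The clades containing $x$ are nested, so $\sum_a1/h_T\le\log m$. These orderings contribute at most $m\log m$. Summing over $r$ and dividing by $m$ gives the claim. ∎

## B Proofs of false discovery control

### B.1 Proof of Proposition 2

We first record an elementary bound.

**Lemma 7.** *Let $(N_i)$ be a nonnegative adapted sequence in which the conditional mean of $N_{i+1}$ is at most $\beta N_i$, where $0<\beta<1$. For $s>0$,*

$$\mathbb E\sum_{i:\,N_i\ge s}\frac1{N_i}\le\frac2{(1-\beta)s}.$$

*Proof.* Let $\phi(N)=\frac\beta{1-\beta}\int_0^N\max(t,\beta s)^{-2}\,dt$. This function is increasing and concave, and it takes values in $[0,2/((1-\beta)s)]$. For $N\ge s$ we have $\phi(N)-\phi(\beta N)=1/N$. By Jensen's inequality, the conditional mean of $\phi(N_{i+1})$ is at most $\phi(\beta N_i)$. Telescoping proves the bound. ∎

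*Proof of Proposition 2.* We construct a common subtree at random. Choose a leaf $r$ uniformly, and root both $T$ and $B$ at $r$.

The construction is a recursion with two kinds of calls. Each call has a set $C$ of live leaves and two *territories* $G_T,G_B\supseteq C$. It starts with an anchor call on $C=G_T=G_B=\mathcal X\setminus\{r\}$. If $C$ is empty, or if $|C|<|G_U|/2$ for some $U\in\{T,B\}$, the call *discards* $C$ and stops. Otherwise it proceeds as follows.

- An *anchor call* chooses $a\in C$ uniformly, removes it from all three sets, and makes a pivot call with anchor $a$.
- A *pivot call* with anchor $a$ chooses $u\in C$ uniformly. It *deletes* every $x\in C\setminus\{u\}$ for which the quartet of $T$ on $\{r,a,u,x\}$ is false. It then divides each $G_U$ into the leaves that project on $[r,a]$ in $U$ before $u$, after $u$, and at the same node as $u$. The first two parts go to pivot calls with anchor $a$. The third part, which contains $u$, goes to an anchor call.

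The two trees divide the remaining live leaves identically, because a quartet of $T$ that is not false is also displayed by $B$. By induction, each territory of an anchor call is a clade. Each territory of a pivot call consists of all leaves projecting to an interval of $[r,a]$.

**The retained leaves.** Let $S$ consist of $r$ and all anchors. Given three anchors, consider the last anchor call containing all three, and let $a$ be the anchor it chooses. The pivot calls with anchor $a$ distribute the other retained leaves of that call into classes, one for each next anchor call. The three leaves are not all in one class.

The quartets that passed the deletion steps show two things. Leaves in different classes project on $[r,a]$ in the same strict order in $T$ and in $T^\star$. Leaves in one class lie in one component off that path in both trees. These relations determine the same quartet on $r$ and the three leaves in both trees.

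By (F1), $T|_S\preceq T^\star$. Since $T$ is binary, $\mathrm{FD}(T,T^\star)\le2(m-|S|)$.

**Discarded leaves.** A call that discards a nonempty $C$ has $|C|<|G_U\setminus C|$ for some $U$, and all leaves of $G_U\setminus C$ were deleted earlier. For fixed $U$, the territories of different discarding calls are disjoint. So there are at most twice as many discarded leaves as deleted leaves, and

$$\mathrm{FD}(T,T^\star)\le6\,\mathbb E[\text{number of deleted leaves}].$$

**Deleted leaves.** Fix an ordering $(r,a,u,x)$ and $U\in\{T,B\}$, and condition on the root being $r$.

Consider the successive anchor calls containing $x$. List the current $C$ starting from $x$, in order of the smallest clade of $T$ shared with $x$. If the anchor is $j$th in this list, the next such call has at most $j-1$ live leaves. Lemma 7 therefore applies with $\beta=1/2$. A call that proceeds and contains $a,u,x$ has $|C|\ge h_U/2$. So $a$ is chosen in such a call with probability at most $8/h_U$.

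Given this event, consider the successive pivot calls with anchor $a$ that contain $x$. If the pivot is $j$th in projection order, the next such call has at most $\max(j-1,|C|-j)$ live leaves. Lemma 7 applies with $\beta=3/4$. A call that proceeds and contains $u,x$ has $|C|\ge g_U/2$. So $u$ is chosen in such a call with conditional probability at most $16/g_U$.

The ordering is thus examined with probability at most $128/(mg_Uh_U)$. A false quartet $Q$ causes at most $128\,v_U(Q)$ deletions in expectation, for both choices of $U$. This proves the proposition. ∎

### B.2 Proof of Proposition 3

Write $L=\mathcal L(T)$ and $w=\min(w_T,w_B)$, so that $m^{-3}\le w<1$. For an internal node $y$ of $T$, let $\lambda(y)$ be the number of leaves outside its two largest branches.

A leaf is *light* if it lies in a branch $G$ at some node $y$ of $T$ with $|G|<\delta\lambda(y)$. Given $S\subseteq L$, a leaf of $S$ is *sparse* if it lies in a region $G$ of $T$ or of $B$ with $|G\cap S|<\delta|G|$.

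The following lemma shows that one false quartet forces many others.

**Lemma 8.** *Let $Q=a_1a_2|b_1b_2$ be a false quartet within $S$ that has no light or sparse leaf. Call a triple in $S$ a witness if, together with some leaf of $Q$, it forms the leaf set of a false quartet. The number $W$ of witnesses satisfies $W\ge\delta^5/(18\,w(Q))$.*

*Proof.* Since $\mathcal X$ is a region of $B$, we have $|S|\ge\delta m$.

**Step 1: a leaf absent from $T^\star$.** Suppose a leaf $u$ of $Q$ is not in $\mathcal L(T^\star)$. Then every quartet of $T$ containing $u$ is false. No restriction of $T$ to $d+1$ leaves is a star, so any $d$ leaves of $S\setminus\{u\}$ contain a witness. For $|S|>d$, double counting gives

$$W\ge\binom{|S|-1}3\Big/\binom d3\ge\Big(\frac{|S|}{d+1}\Big)^3.$$

The last bound also holds for $|S|\le d$, because $W\ge1$. Since $(d+1)^3\le d^4\le\delta^{-2}$, we obtain $W\ge\delta^5m^3$, which suffices. From now on, assume that all leaves of $Q$ belong to $T^\star$.

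**Step 2: counting triples.** Let $U\in\{T,B\}$. Partition $\mathcal L(U)$ into bundles, each containing at most one leaf of $Q$. Let $N$ count the triples in $S$ that meet three different parts. If $C$ and $C'$ are the parts with the most and second most leaves of $S$, then

$$6N\ge|S|\cdot|S\setminus C|\cdot|S\setminus(C\cup C')|.$$

The complement of $C\cup C'$ is a region containing two leaves $x,y$ of $Q$. The complement of $C$ is a region containing these and a third leaf $z$ of $Q$. As these leaves are not sparse,

$$6N\ge\delta^3m\,\sigma_U(x,z)\,\sigma_U(x,y)\ge\delta^3/w_U(Q). \tag{6}$$

**Step 3: the weight in $T$.** Suppose $s,t\in S$, and an edge of $T$ separates $\{s,a_1,a_2\}$ from $\{t,b_1,b_2\}$. Then $sa|bt$ is false for some $a\in\{a_1,a_2\}\setminus\{s\}$ and $b\in\{b_1,b_2\}\setminus\{t\}$. Otherwise $T^\star$ would project both $a_i$ strictly before both $b_i$ on $[s,t]$, and would display $Q$.

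For $z\in S$, the triple $\{s,z,t\}$ is then a witness in each of the following cases.

- (a) In $T$, the leaf $z$ projects strictly between $a$ and $b$. Here $T$ displays $sa|zt$ and $sz|bt$, and $T^\star$ cannot display both.
- (b) In $T$, the leaf $z$ lies in the branch containing $a$ at the projection of $a$. This is immediate for $z=a$. Otherwise $T$ displays $az|st$ and $sz|bt$, and again $T^\star$ cannot display both.

Let $y_0,\dots,y_k$ be the central path of $Q$ in $T$, starting on $[a_1,a_2]$. Let $A$ be the side of the edge $y_0y_1$ containing $a_1,a_2$. Let $A_i$ be the branch at $y_0$ containing $a_i$, indexed so that $|A_2\cap S|\le|A_1\cap S|$. Define $A',A_1',A_2'$ in the same way at $y_k$. For $0<i<k$, let $M_i$ be the union of the branches at $y_i$ that lie off the path. Apply Step 2 to the ordered partition

$$A\setminus A_2,\quad A_2,\quad M_1,\ \dots,\ M_{k-1},\quad A_2',\quad A'\setminus A_2',$$

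and classify the counted triples by their middle part.

A triple with middle part $M_i$ is a witness by (a), and its median is $y_i$.

For middle part $A_2$, fix $s\in(A\setminus A_2)\cap S$ and $t\in S\setminus A$, and take $a,b$ as above. There are three cases.

- If $a=a_2$, every $z\in A_2\cap S$ gives a witness, by (b).
- If $a=a_1$ and $s\in A_1$, every $z\in A_2\cap S$ gives a witness, by (a).
- If $a=a_1$ and $s\notin A_1$, every $z\in A_1\cap S$ gives a witness, by (b).

Each pair $(s,t)$ thus gives at least $|A_2\cap S|$ witnesses with median $y_0$. Such a witness determines its pair: $t$ is its element outside $A$, and $z$ is its element in $A_2$ or, if there is none, its element in $A_1$.

The middle part $A_2'$ is symmetric and gives witnesses with median $y_k$. Hence $W\ge N\ge\delta^3/(6w_T(Q))$.

**Step 4: the weight in $B$.** The binary tree $B$ displays some quartet on the leaves of $Q$. Apply Step 2 to the branches that hang off its central path. A counted triple $\tau$ has its $B$-median $y'$ on this path, so no branch at $y'$ contains three leaves of $Q$.

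We claim that $T^\star$ displays no quartet $a_1a_2|uu'$ with $u,u'\in\tau$. A split of $T^\star$ displaying it would be the restriction of the split of an edge of $B$. Since $y'$ lies on $[u,u']$, the side of that edge containing $a_1,a_2$ lies within one branch at $y'$. It therefore contains neither $b_1$ nor $b_2$, so $T^\star$ would display $Q$. This proves the claim, and the same holds with $b_1,b_2$ in place of $a_1,a_2$.

Let $y$ be the $T$-median of $\tau$. Since $T$ displays $Q$, one side of $Q$, say $\{a_1,a_2\}$, lies within a single branch $G$ at $y$. For distinct $u,u'\in\tau\setminus G$ and any $z\in G\cap S$, the triple $\{z,u,u'\}$ is a witness. This is immediate from the claim if $z\in\{a_1,a_2\}$. Otherwise $T$ displays $a_1z|uu'$ and $a_2z|uu'$, and by the claim $T^\star$ cannot display both.

In particular, $\tau$ is a witness if it meets $G$. If it does not, drop an element of $\tau$ lying outside the two largest branches at $y$. Label $\tau$ by the remaining pair $\{u,u'\}$ and the chosen side of $Q$.

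The label determines $y$, as the projection of that side on $[u,u']$, and hence determines $G$. So at most $\lambda(y)$ triples have this label. The label produces $|G\cap S|\ge\delta|G|\ge\delta^2\lambda(y)$ witnesses $\{z,u,u'\}$. A witness arises from at most two labels, since its median and the chosen side identify $z$.

It follows that $N\le W+2\delta^{-2}W\le3\delta^{-2}W$. By (6), $W\ge\delta^5/(18w_B(Q))$. ∎

*Proof of Proposition 3.* If there is no false quartet, then $\mathrm{FD}=0$ by (F1). If there is one and $\delta m<1$, the stated bound exceeds $m^2$. We may therefore assume $\delta m\ge1$.

Root $T$ at a leaf. Then $\lambda(y)$ is at most the number of leaves below $y$ that are outside its largest child. A given leaf is counted in this way only when the size of its clade at least doubles. Hence $\sum_y\lambda(y)\le m\ell$, and there are at most $d\delta m\ell$ light leaves. Let $S$ initially be the set of leaves that are not light.

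We shrink $S$ in rounds $j=3\ell,3\ell-1,\dots,1$. The invariant is that, at the start of round $j$, every false quartet within $S$ has $w\ge2^{-j}$. It holds initially because $m^3<2^{3\ell}$.

In round $j$, call a leaf *heavy* if it belongs to at least $2^j\delta^5/144$ false quartets within $S$. Remove all sparse and heavy leaves simultaneously. By Lemma 8, a false quartet with $w<2^{-(j-1)}$ and no sparse leaf has more than $2^j\delta^5/36$ witnesses, so one of its four leaves is heavy. The invariant is therefore preserved. After the last round no false quartet remains, since $w<1$.

By Lemma 1(i), each round removes at most $((d-1)^2+4)\delta m\le d^2\delta m$ sparse leaves. The number of heavy leaves in round $j$ is at most $576\,\delta^{-5}2^{-j}$ times the number of false quartets destroyed in that round. Each of these quartets has weight at least $2^{-j}$ and is destroyed only once. Thus

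$$|L\setminus S|\le(3d^2+d)\delta m\ell+576\,\delta^{-5}\sum_{Q\text{ false}}w(Q).$$

By (F1), $T|_S\preceq T^\star$. By (F2), $\mathrm{FD}(T,T^\star)\le2|L\setminus S|+2d$, where the term $2d$ covers the case in which $T|_S$ is a star. Finally, $(6d^2+2d)\delta m\ell+2d\le8d^2\delta m\ell$ because $\delta m\ge1$. ∎

### B.3 Proof of Theorem 4

Part (i) follows from (2), a union bound over the $3\binom m4$ quartets, and (F1).

For (ii), note that $\mathrm{rank}(T)\le2m$ and $d(T)\ge3$ imply $\kappa(T)\ge64d(T)^2\ell/q\ge576\ell/q$. Let $\kappa$ range over the powers of two that are at least $576\ell/q$, and define

$$Z_0=\sum_{Q\text{ null}}v_B(Q)\,\mathbb I[p(Q)\le q/\nu_0],\qquad Z_\kappa=\sum_{Q\text{ null}}w_B(Q)\,\mathbb I[p(Q)\le\kappa^{-7}].$$

Each four-set carries three quartets. By (2) and Lemma 1,

$$\mathbb EZ_0\le15m\log m\cdot\frac q{\nu_0}=\frac{qR}{3072},\qquad \mathbb EZ_\kappa\le24m\ell^2\kappa^{-7}.$$

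If a maximal tree $T$ satisfies (3), Proposition 2 gives $\mathrm{FDP}(T,T^\star)\le q/4+768Z_0/R$.

If $T$ satisfies (4), apply Proposition 3 with $\kappa=\kappa(T)$ and $\delta=1/\kappa$. Since $1152/\mathrm{rank}(T)\le q\kappa/(\ell m)$,

$$\mathrm{FDP}(T,T^\star)\le\frac q{16}+\frac{q\kappa^6}{\ell m}\big(m\kappa^{-7}+Z_\kappa\big)\le\frac q4+\frac{q\kappa^6}{\ell m}Z_\kappa.$$

Let $E$ be the event that some tree in $\mathcal W_{q/3}$ has a false discovery. Combining the three cases,

$$\max_{T\in\mathcal C_q}\mathrm{FDP}(T,T^\star)\le\mathbb I[E]+\frac q4+\frac{768Z_0}R+\sum_\kappa\frac{q\kappa^6}{\ell m}Z_\kappa.$$

The last sum has expectation at most $24q\ell\sum_\kappa\kappa^{-1}\le q^2/12$. The total expectation is at most $q/3+q/4+q/4+q/12<q$. ∎

## C Proofs of power guarantees

### C.1 Robustness of leaf insertion

**Lemma 9.** *Let $T^\star$ have leaf set $\mathcal X$ and maximum degree $d$. Suppose that the answers are independent of the insertion order, and that each answer disagrees with $T^\star$ with probability at most $3\epsilon$. Let $\widetilde T$ be the candidate built with cap $d$. For each integer $H\ge1$, there is a random set $S\subseteq\mathcal L(\widetilde T)$ with $\widetilde T|_S=T^\star|_S$ and*

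$$\mathbb E|\mathcal X\setminus S|\le m\,(9\epsilon H^2+2d\ell/H).$$

In this lemma, stars are treated as ordinary trees with their own leaf sets.

*Proof.* Compare the actual run with an *ideal* run that uses the same order and correct answers. In the ideal run, by induction, the current tree is a restriction of $T^\star$, and each waiting leaf is at the site where it joins that restriction. The ideal run therefore returns $T^\star$.

**Number of queries.** Process the ideal run in insertion order. Fix a leaf $x$, and let $I_j$ be the set of the first $j$ leaves other than $x$. Suppose that the last of these is a pivot that routes $x$. Then its neighbor in $T^\star|_{I_j}$ is the site of $x$ or an endpoint of that site. Given $I_j$, at most $2d$ leaves have this property, and the last leaf is uniform on $I_j$.

So the expected number of queries that route $x$ is at most $\sum_{j\le m}2d/j\le2d\ell$. Call $x$ *deep* if it has more than $H$ such queries. This has probability at most $2d\ell/H$.

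Call $x$ *misrouted* if one of its first $H$ ideal queries has a wrong actual answer. The ideal run is independent of the actual answers, so the number $M$ of misrouted leaves satisfies $\mathbb EM\le3\epsilon Hm$.

**Comparing the runs.** Condition on the answers. The *address* of a cell is the sequence of routing directions that leads to it. Call an address *shared* if the two runs choose the same pivot at each of its proper prefixes. At a shared address, both runs use the same references. Let $C$ and $C^\circ$ be the actual and ideal cells there, either of which may be empty. The cap can discard $C$ only if $C^\circ$ is empty, because the address determines the current degree of a node site.

Condition on the first two leaves and on the common pivots along the prefixes. This determines $C$ and $C^\circ$. It constrains the order only by requiring those leaves to precede sets that contain all of $C\cup C^\circ$. So the first leaf of $C\cup C^\circ$ is uniform on that set. If it lies in $C\cap C^\circ$, the two pivots agree. Otherwise, declare all leaves of $C\cap C^\circ$ *lost*. The conditional expected number lost at this address is at most $|C\triangle C^\circ|$.

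At a shared address of length at most $H$, every leaf of $C\triangle C^\circ$ is misrouted. To see this, consider the last prefix at which that leaf belongs to both cells: the two runs ask the same query there and route the leaf differently. For each length, a leaf belongs to at most one cell of each run, and the initial cells coincide. The expected number of leaves lost at addresses of length at most $H$ is therefore at most $2H\,\mathbb EM$.

Let $S$ consist of the leaves that are not deep, misrouted, or lost at such an address. Apart from the two initial leaves, which are common to both runs, each leaf of $S$ is inserted at the same address in both runs. Processing the cells along these addresses first builds the same tree in both runs, and later steps only add leaves. Hence $\widetilde T|_S=T^\star|_S$. The stated bound follows from $3\epsilon H(1+2H)\le9\epsilon H^2$. ∎

### C.2 Proof of Theorem 5

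Put $\epsilon=e^{-n\Delta^2/2}$. If $\eta(Q)\ge\bar\eta(Q)+\Delta$, Hoeffding's inequality gives

$$\mathbb P(p(Q)>\epsilon)\le\mathbb P\big(\mathrm{score}(Q)<\bar\eta(Q)+\Delta/2\big)\le\epsilon. \tag{7}$$

We also use a consequence of Theorem 4(ii). If $\widehat T\in\mathcal C_q$ and $\mathrm{rank}(\widehat T)\ge r$ on an event $E$, then

$$\mathbb E[\rho(\widehat T,T^\star)]\ge r\,\mathbb E\big[\mathbb I[E](1-\mathrm{FDP})\big]\ge r\,(\mathbb P(E)-q). \tag{8}$$

**Part (i).** Write $\kappa=\kappa(T')$, so that $\epsilon\le\kappa^{-9}$. By (7) and Lemma 1, the left side of (4) for $T'$ has mean at most $\frac12d(T')^4m\ell^2\kappa^{-9}\le qm\kappa^{-7}$.

If $T'$ is maximal and $\epsilon\le q^2/\nu_0$, the left side of (3) has mean at most $5m\log m\cdot q^2/\nu_0\le q^2R/3072$.

In either case, Markov's inequality gives $\mathbb P(T'\in\mathcal C_q)\ge1-q$, and (8) completes the proof.

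For the remaining parts, let $\widetilde T$ be the candidate built at level $\epsilon$ with cap $d$. Algorithm 1 considers this tree, because the answers change only at observed p-values. By (2) and (7), each of its answers is wrong with probability at most $3\epsilon$.

**Part (ii).** Let $K=\lceil2^{11}d^2\ell/q\rceil$, so that $\epsilon\le K^{-39}$. Take $S$ from Lemma 9 with $H=K^{13}$, and set

$$b=m-|S|,\qquad V=\sum_{Q\preceq T^\star:\ p(Q)>\epsilon}w_{T^\star}(Q).$$

Then $\mathbb Eb\le mK^{-12}$ and $\mathbb EV\le mK^2\epsilon$. So, with probability at least $1-2/K$,

$$b\le mK^{-11}\quad\text{and}\quad V\le mK^{-9}.$$

We show that $\widetilde T$ satisfies (4) on this event. Either $b=0$, or $m\ge K^{11}$ and hence $|S|>d$. In both cases $T^\star|_S$ is not a star. Since $\mathrm{rank}(T^\star)\ge m-3\ge m/4$, (F2) gives

$$\mathrm{rank}(\widetilde T)\ge(1-8K^{-11})\,\mathrm{rank}(T^\star)\ge m/8.$$

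It follows that $\kappa(\widetilde T)\le K$.

Let $F$ be the union of the regions $G$ of $T^\star$ with $|G\cap S|<|G|/2$. Then $F\supseteq\mathcal X\setminus S$. Each such region has $|G|<2|G\setminus S|$, so Lemma 1(i) gives $|F|\le2d^2b$.

Intersecting the bundles of a tree with $S$ gives exactly the bundles of its restriction to $S$. Since $\widetilde T|_S=T^\star|_S$, every region of $\widetilde T$ agrees on $S$ with a region of $T^\star$. Thus $\sigma_{\widetilde T}(x,y)\ge\sigma_{T^\star}(x,y)/2$ for $x,y\notin F$. A quartet of $\widetilde T$ that avoids $F$ is therefore a quartet of $T^\star$ with $w_{\widetilde T}\le4w_{T^\star}$.

Apply Lemma 1(ii) to the quartets that meet $F$. As $\kappa(\widetilde T)^{-7}\ge\epsilon$, the left side of (4) for $\widetilde T$ is at most

$$4V+2d^4\ell^2|F|\le4mK^{-9}+K^3b\le mK^{-7}\le m\,\kappa(\widetilde T)^{-7}.$$

So $\widetilde T\in\mathcal C_q$. By (8), $\mathrm{TDR}\ge(1-8K^{-11})(1-2/K-q)\ge1-2q$.

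**Part (iii).** Here $3\binom m4\epsilon\le q$. With probability at least $1-q$, the quartets with $p(Q)\le\epsilon$ are exactly those of $T^\star$, and then $\widetilde T=T^\star\in\mathcal W_q$. By Theorem 4(i), with probability at least $1-q$ every member of $\mathcal W_q$ lies below $T^\star$. When both events occur, the output is $T^\star$. ∎

## D Proof of Theorem 6

Fix an integer $J\ge4/\min(\bar\eta,1-\bar\eta-\Delta)$, and put $\theta=1/J$ and $c=1/(4\log J)$. For parts (i) and (ii), we bound the TDR averaged over a prior on $T^\star$. Any randomization used by the estimator is regarded as part of the data.

The *caterpillar* of an ordering of $\mathcal X$ is the binary tree whose splits separate the initial segments of that ordering from their complements. Two of our constructions index caterpillars $T_\xi$ by a uniform vector of bits $\xi$. Each sample tree is obtained by flipping every bit independently with probability $\theta$, and we reveal the noisy bits to the estimator. Under the posterior, the bits of $\xi$ are independent, and each takes either value with probability at least $\theta^n$.

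### D.1 Proof of part (i)

Either $n\le2c\log\log m$, or else $d>\log m$ and $n\le2c\log d$.

**Case 1: $n\le2c\log\log m$.** Let $h=\lfloor\log_2m\rfloor$. Place the labels on the tips of a complete rooted binary tree of depth $h$, with one or two labels per tip in a fixed order. Give each internal node a bit that says which of its children comes first. This defines an ordering, and hence a caterpillar $T_\xi$.

The relative order of four labels depends on at most three bits. Each true quartet is thus displayed with probability at least $1-3\theta$, and the model belongs to $\mathcal G(m,3)$.

Condition on the data, and take independent posterior draws $\xi$ and $\xi'$. Their bits agree or disagree independently across nodes, and each outcome has probability at least $\epsilon:=\theta^n\ge(\log m)^{-1/2}$.

For a node, let $X$ be the length of a longest common subsequence of the two orderings below it. Let $X_1,X_2$ be the corresponding values at its children. If the bits at the node agree, then $X=X_1+X_2$. Otherwise $X=\max(X_1,X_2)$. Therefore

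$$\mathbb EX^2\le(2-\epsilon)(\mathbb EX_1^2+\mathbb EX_2^2).$$

At the root, this gives $\mathbb EX^2\le4(4-2\epsilon)^h\le4m^2e^{-\epsilon h/2}$. The same bound holds when one ordering is reversed, since reversal flips all of its bits.

If two caterpillars agree on a set of at least four leaves, removing two of those leaves gives a common subsequence, possibly after reversal. So the largest set on which $T_\xi$ and $T_{\xi'}$ agree has expected size at most $3+4me^{-\epsilon h/4}=o(m)$.

Now take a common lower bound of $\widehat T$ and $T_\xi$ of highest rank. If it has $k\ge1$ splits, they correspond to nested initial segments. Choose two leaves at each end and one leaf between each pair of consecutive splits. This gives a set $I$ of $k+3$ leaves on which the common tree is binary, so $\widehat T|_I=T_\xi|_I$. If the common tree is $T_0$, take $I=\emptyset$. In both cases $\rho(\widehat T,T_\xi)\le m+|I|$.

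Define $I'$ from $\xi'$ by the same rule. The trees $T_\xi$ and $T_{\xi'}$ agree on $I\cap I'$. By conditional independence and the Cauchy–Schwarz inequality,

$$\frac{(\mathbb E|I|)^2}m\le\mathbb E\sum_x\mathbb P(x\in I\mid\text{data})^2=\mathbb E|I\cap I'|=o(m).$$

Hence $\mathbb E|I|=o(m)$, and the average TDR is at most $1/2+o(1)$.

**Case 2: $d>\log m$ and $n\le2c\log d$.** Let $k=\min(d-2,\lfloor m/4\rfloor)$ and $g=\lfloor m/(2k)\rfloor\ge2$. Then $gk\ge m/3$, and $2J^n\le2\sqrt d\le k$ for large $m$.

Place $g$ hub nodes on a path, and assign a fixed set of $2k$ labels to each hub. Match these labels uniformly at random. Attach each matched pair as a *cherry*, that is, two leaves on a new node adjacent to the hub. Attach the leftover labels one at a time to nodes subdividing the first edge of the path. The resulting tree $T^\star$ has maximum degree at most $d$.

To draw a sample tree, give each cherry an independent uniform color from $J$ colors. At each hub, merge the parent nodes of cherries of equal color, and suppress any node of degree two. The splits along the path are unchanged.

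A true quartet is displayed either by a path split or by a cherry. In the latter case it is lost only if one of the other two leaves shares the cherry's color, which has probability at most $2\theta$. A null quartet appears only if one of its two pairs, neither of which is a cherry, shares a color. This also has probability at most $2\theta$. So the model belongs to $\mathcal G(m,d)$.

Reveal the color sequence of every matched leaf. The posterior matching is then uniform within each class of leaves having the same hub and the same sequence. In a class of size $2j$, two independent posterior draws give the same partner to $2j/(2j-1)\le2$ leaves on average. The expected number of leaves with different partners is thus at least $g(2k-2J^n)\ge m/3$.

Let $U$ and $U'$ be common lower bounds of highest rank between $\widehat T$ and the two draws. Let $D$ and $D'$ be their rank deficits relative to those draws. We claim that at most $2(D+D')$ leaves have different partners.

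This is immediate if $D+D'\ge m-3$. Otherwise $U$ and $U'$ differ from $T_0$ and share at least four leaves. The deficit $D$ is at least the number of leaves missing from $U$, plus the number of cherries of the first draw that are not a side of a split of $U$. The same holds for $D'$.

Let $x$ have distinct partners $x_1,x_2$ in the two draws. Suppose that both cherries are retained, that $x_2\in\mathcal L(U)$, and that $x_1\in\mathcal L(U')$. For a fourth common leaf $z$, the tree $\widehat T$ would then display both $xx_1|x_2z$ and $xx_2|x_1z$, which is impossible. So $x$ is accounted for by a missing cherry or a missing leaf. Each of these accounts for at most two leaves $x$, which proves the claim.

It follows that $\mathbb ED\ge m/12$. Since $\mathrm{rank}(T^\star)\le2m$, the average TDR is at most $23/24$. ∎

### D.2 Proof of part (ii)

Start with the ordering $1,\dots,m$. For $1\le i\le\lfloor m/2\rfloor-1$, let bit $i$ swap the labels $2i$ and $2i+1$. This bit changes only the split after position $2i$. The quartet on any four labels depends on at most one bit, so the model belongs to $\mathcal G(m,3)$.

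Condition on the data. By (F1), the set $\{\xi:\widehat T\preceq T_\xi\}$ is either empty or a subcube. Suppose that it has $f$ free bits, and take $\xi$ in it. No quartet of $\widehat T$ depends on a free bit. Hence $\widehat T$ remains below $T_\xi$ after the $f$ corresponding edges are collapsed, and $\mathrm{rank}(\widehat T)\le R-f$.

If $\mathrm{rank}(\widehat T)\ge R-m/4$, then at least $m/4-2$ bits are fixed. Since $\theta^n\ge m^{-1/4}$, the posterior probability that $\widehat T\preceq T_\xi$ is then at most $(1-\theta^n)^{m/4-2}=o(1)$.

FWER control therefore forces $\mathbb P(\mathrm{rank}(\widehat T)\ge R-m/4)\le1/2+o(1)$. The average TDR is at most $15/16+o(1)$, which is below $23/24$ for large $m$. ∎

### D.3 Proof of part (iii)

Generate each sample tree by deleting every leaf of $T^\star$ independently with probability $\theta$. Null quartets never appear, and true quartets appear with probability at least $1-4\theta$. The model therefore belongs to $\mathcal G(m,d(T^\star))$. Condition on $\mathcal D_1$, which fixes the subposet.

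Scores are at most one, so by (1) an accepted pair has $\nu\le Re^{2n}$. The covering pairs that end at a given rank form an antichain. The output, unless it is $T_0$, thus has a rank at which at most $Re^{2n}$ covering pairs end. It belongs to a list of at most $R^2e^{2n}$ trees that is determined by the subposet.

Every leaf of the output appears in some tree of $\mathcal D_2$. To see this, suppose that a covering pair $(T_a,T_b)$ introduces a leaf $x$. Then $T_a\preceq T_b|_{\mathcal L(T_b)\setminus\{x\}}\prec T_b$, so $T_a$ equals this restriction. If a sample tree omits $x$, each of its common lower bounds with $T_b$ lies below $T_a$. So the pair has score zero when all trees of $\mathcal D_2$ omit $x$, and it cannot reach a positive threshold.

For a fixed tree with at least $m^{2/3}$ leaves, the probability that all of them appear in $\mathcal D_2$ is at most $\exp(-m^{2/3}\theta^n)\le\exp(-m^{5/12})$. The list has polynomial size in $m$. By a union bound, the output has rank below $2m^{2/3}$ except with probability $O(1/m)$. Since $\mathrm{rank}(T^\star)\ge m-3$, the TDR is $O(m^{-1/3})$. ∎
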